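# Dependent Rounding for Scheduling Unrelated Machines with Release Dates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonpreemptive scheduling of unrelated parallel machines with machine-dependent release dates, where the objective is the total weighted completion time. For every fixed ε > 0 we give a randomized polynomial time algorithm whose expected value is at most 1.81 + ε times the optimum. This improves on Skutella's 2-approximation and on the 1.8786-approximation of Im and Li. Both of those algorithms assign the jobs to machines independently. Ours correlates the assignments, so that jobs which would become available at similar times tend to avoid each other. The analysis bounds each job's expected completion time separately and shows that the configuration LP has integrality gap at most 1.81.

## 1. INTRODUCTION

Without release dates, dependent rounding has led to a series of improved approximation algorithms for total weighted completion time on unrelated machines. With release dates, the best published guarantee that we know of still comes from independent rounding. In this paper we show that dependent rounding helps in this setting as well.

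*The scheduling problem.* There are $m$ machines and a set $J$ of $n$ jobs. Job $j$ has a weight $w_j\ge0$. On machine $i$ it has an integral release date $r_{ij}\ge0$ and a positive integral processing time $p_{ij}$, where $p_{ij}=\infty$ is allowed. Each job must run without interruption on one machine, no earlier than its release date there. A machine runs one job at a time. We minimize $\sum_j w_jC_j$, where $C_j$ is the completion time of $j$. The problem is denoted by $\mathrm R\,|\,r_{ij}\,|\sum w_jC_j$, and its optimum value by $Z^*$. It has no polynomial time approximation scheme unless P = NP [Hoogeveen et al. 1998].

*Known approximations.* The first constant performance guarantee was 16/3 [Hall et al. 1997]. Schulz and Skutella [2002] obtained $2+\varepsilon$ from a time-indexed LP, and Skutella [2001] obtained 2 from a convex quadratic relaxation. Im and Li [2016] reached 1.8786. They let each job choose a machine and an LP interval independently, and postpone the job by a random fraction of its length. The jobs are then processed in order of these postponed times.

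For the special case without release dates, Bansal, Srinivasan, and Svensson [2016] were the first to beat 3/2, using strong negative correlation. Subsequent work includes [Im and Shadloo 2020; Im and Li 2023; Harris 2024; Li 2025] and the $(1.3168+\varepsilon)$-approximation of Tong and Xu [2026]. These algorithms sequence each machine by Smith's rule, and their analyses do not have to account for idle time.

*The new approximation.* We give a randomized $(1.81+\varepsilon)$-approximation algorithm for $\mathrm R\,|\,r_{ij}\,|\sum w_jC_j$, for every fixed $\varepsilon>0$.

Random offsets face a trade-off. Large offsets protect short jobs from long jobs that start just before them, but they also delay the long jobs. We choose the offsets so that even the shortest jobs lose a factor of at most 1.81. This leaves an excess of about $0.052\,p_{ij}$ in the bound for job $j$, which we remove by negative correlation.

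Three ideas make this work.

- Jobs are grouped by their postponed times, regardless of their lengths. A job can therefore avoid a much longer job in the rare event that the latter starts early.
- Short jobs join a group only with small probability, which keeps the groups light.
- A job with a large fractional value on one machine contributes little negative correlation there. It compensates with a larger offset, which it can afford because it never waits for its own LP intervals.

*Related techniques.* The sequencing rule and the exponential bound on the probability of idling are due to Im and Li [2016]. Non-uniform offsets go back to single machine scheduling [Chekuri et al. 2001; Goemans et al. 2002]. Grouping randomly shifted jobs by a random grid appears in [Im and Shadloo 2020; Im and Li 2023]. Our assignment step is a one-round version of the negatively associated exponential clocks of Harris [2024], and Lemma 3.1 follows his argument.

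*Organization of the paper.* Section 2 presents the relaxation, the algorithm, and the main theorem. Section 3 establishes the correlation properties, and Section 4 uses them to bound the completion times. We write $z^+=\max\{z,0\}$.

## 2. THE RELAXATION AND THE ROUNDING ALGORITHM

### 2.1 The configuration LP

A *configuration* $Q$ for machine $i$ is a feasible schedule of a possibly empty set of jobs on $i$. We regard it as a set of pairs $(j,s)$, where $s\ge r_{ij}$ is the starting time of $j$. The relaxation (LP) is

$$
\begin{aligned}
\text{minimize}\quad&\sum_{i,Q}y_{iQ}\sum_{(j,s)\in Q}w_j(s+p_{ij})\\
\text{subject to}\quad&\sum_Q y_{iQ}=1&&\text{for all } i,\\
&\sum_i\ \sum_{Q\text{ containing }j}y_{iQ}=1&&\text{for all } j,\\
&y\ge0 .
\end{aligned}
$$

Theorem 2.1 ([Sviridenko and Wiese 2013]). *For every fixed $\varepsilon>0$, a feasible solution to (LP) with polynomial support and value at most $(1+\varepsilon)Z^*$ can be computed in polynomial time.*

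If configurations are given only as sets of jobs, the single machine approximation scheme of Afrati et al. [1999] supplies their schedules, at the cost of another factor $1+\varepsilon$.

Fix a feasible solution $y$, and put
$$x_{ijs}=\sum_{Q\ni(j,s)}y_{iQ},\qquad x_{ij}=\sum_s x_{ijs}.$$
Pairs $(i,j)$ with $x_{ij}=0$ are ignored from now on. We have $\sum_ix_{ij}=1$. Since the intervals in a configuration are disjoint,
$$\sum_{j}\ \sum_{s:\ s\le u<s+p_{ij}}x_{ijs}\le1\qquad\text{for all } i \text{ and all times } u. \tag{1}$$

### 2.2 A family of offset distributions

For $b\in[0.69,0.81]$ and $\varphi\ge0$, define the distribution function
$$F_b(\varphi)=\min\Big\{1,\ \ln\frac{b\,e^{(1+b)\varphi}+1}{1+b}\Big\}.$$
It reaches 1 at $T_b=\frac1{1+b}\ln\frac{(1+b)e-1}{b}$. Its density $f_b$ vanishes from $T_b$ on and satisfies
$$f_b(\varphi)-\big(1-e^{-F_b(\varphi)}\big)=b\qquad\text{for }0\le\varphi<T_b. \tag{2}$$
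In the analysis, the first term in (2) is the rate at which work arrives. The second bounds from below the rate at which work is completed.

Lemma 2.2. *Let $b\in[0.69,0.81]$, and let $\theta$ have distribution $F_b$. Then*

a) *$T_b<1$, and $f_b(\varphi)\ge\min\{b(1+\varphi),1\}$ for $0\le\varphi<T_b$;*

b) $\int_0^1\big(f_b-1+e^{-F_b}\big)\,d\varphi\le0.66$;

c) $\mathrm E[\theta]\le0.4762+0.53\,(0.81-b)$;

d) $\mathrm E[\min\{\theta,1/f_b(\theta)\}]\ge0.457$;

e) *$\mathrm E[\min\{\theta+\delta,1\}+(\theta-\delta)^+]\ge0.952$ for all $\delta\ge0$.*

Proof. By (2), the $v$-quantile of $F_b$ is $\int_0^v dz/(1+b-e^{-z})$, which is decreasing and convex in $b$. The density at this quantile is $1+b-e^{-v}$, which is increasing in $b$. It therefore suffices to check $T_b<1$ and b) for $b=0.69$, and d) and e) for $b=0.81$.

We have $T_{0.69}<0.9766$. For $b=0.69$ the integral in b) equals $bT_b-(1-T_b)(1-1/e)<0.66$. On $[0,T_b)$ the density is increasing, with $f_b(0)=b$ and $f_b'=(1+b-f_b)f_b$. The last expression is at least $b$ as long as $f_b\le1$. This proves a) and b).

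The mean $\mu(b)$ is convex in $b$. Expanding a geometric series gives
$$\mu(b)=\int_0^1\frac{1-z}{1+b-e^{-z}}\,dz=\frac1{2(1+b)}+\sum_{h\ge1}\frac{h-1+e^{-h}}{h^2(1+b)^{h+1}} .$$
Hence $0.4761<\mu(0.81)<0.4762$ and $\mu(0.69)<0.5395$. Convexity yields c).

Now let $b=0.81$ and omit the index, so that $T<0.8712$. The expectation in d) equals
$$\mu-\int_0^T(\varphi f(\varphi)-1)^+\,d\varphi .$$
The function $\varphi f(\varphi)$ is increasing. It is convex, because its second derivative is $f'\cdot(2+\varphi(e^{-F}-f))$ and $f<1.45$. Its value is below 1 at $0.73$, and its limit at $T$ is below $1.257$. The integral is therefore less than $\frac12\cdot0.1412\cdot0.257<0.0182$, which proves d).

The expectation in e) equals $2\mu+\int_0^\delta(F(v)+F(1-v)-1)\,dv$. The integrand vanishes for $v>1$. For $v\in[0,1]$ it is clearly nonnegative if $\max\{v,1-v\}\ge T$. Otherwise, convexity of $F$ on $[0,T]$ bounds it from below by $2F(1/2)-1$, and $F(1/2)>0.506$. □

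### 2.3 A (1.81 + ε)-approximation algorithm

Put $L=3/4$ and $b_{ij}=\max\{0.69,\ 0.81-0.22\,x_{ij}\}$. Write $F_{ij}$ and $f_{ij}$ for the distribution and density with parameter $b_{ij}$.

**Algorithm Correlated Rounding**

1) Independently for each pair $(i,j)$, draw $s_{ij}=s$ with probability $x_{ijs}/x_{ij}$, and draw $\theta_{ij}$ from $F_{ij}$. Define the *tag* $\tau_{ij}=s_{ij}+\theta_{ij}p_{ij}$. Declare $j$ *active* on $i$ with probability
$$\pi_{ij}=\min\Big\{1,\ \frac{p_{ij}}{f_{ij}(\theta_{ij})\,\tau_{ij}}\Big\}.$$

2) Draw $U$ uniformly from $[0,1)$, and cut time into *cells* at the points $e^{L(U+h)}$, $h\in\mathbb Z$. On each machine, the active jobs with tags in the same cell form a *group*. Every inactive job forms a group by itself. A group $G$ on machine $i$ has weight $x(G)=\sum_{j\in G}x_{ij}$.

3) Independently for each group $G$, select one member, choosing $j$ with probability $\rho_{ij}=x_{ij}/x(G)$. Given these selections, draw independent variables $A_{ij}$, uniform on $[0,\rho_{ij}]$ if $j$ was selected and uniform on $[\rho_{ij},1]$ otherwise. Assign each job $j$ to the machine $i$ with the smallest *clock*
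$$Y_{ij}=-\ln(1-A_{ij})/x_{ij}.$$

4) On each machine, process the assigned jobs in order of their tags. Start each job as early as possible, but not before its tag.

Ties have probability zero. The schedule is feasible because $\tau_{ij}\ge s_{ij}\ge r_{ij}$.

Theorem 2.3. *For every fixed $\varepsilon>0$, computing a near optimal solution to (LP) and applying* Correlated Rounding *is a randomized $(1.81+\varepsilon)$-approximation algorithm for* $\mathrm R\,|\,r_{ij}\,|\sum w_jC_j$.

The theorem is a consequence of Theorem 2.1 and the following bound for individual jobs, which is proved in Section 4.

Lemma 2.4. *For every feasible solution to (LP) and every job $j$, the schedule computed by* Correlated Rounding *satisfies*
$$\mathrm E[C_j]\le1.81\sum_{i,s}x_{ijs}(s+p_{ij}).$$

Corollary 2.5. *For every instance of* $\mathrm R\,|\,r_{ij}\,|\sum w_jC_j$, *the value $Z^*$ is at most $1.81$ times the optimum value of (LP).*

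We have described the algorithm with real random numbers. Its assignment and job orders depend on polynomially many comparisons. Polynomially many bits decide all of them, except with exponentially small probability. Given the assignment and orders, we may start all jobs as early as their release dates permit. Every such schedule has value at most $2^{\mathrm{poly}}Z^*$, so the error from finite precision can be absorbed in $\varepsilon$.

## 3. NEGATIVE CORRELATION WITHIN GROUPS

Random variables are *negatively associated* if any two nondecreasing functions of disjoint subfamilies have nonpositive covariance. We use the following standard facts [Joag-Dev and Proschan 1983; Dubhashi and Ranjan 1998].

- Binary variables whose sum is always one are negatively associated.
- A union of independent negatively associated families is negatively associated.
- Functions of disjoint subfamilies, all nondecreasing or all nonincreasing, are again negatively associated. If they are nonnegative, the expectation of their product is at most the product of their expectations.

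Let $\mathcal D$ denote the outcome of steps 1 and 2. For the rest of the analysis we fix a machine $i$ and usually omit its index. Let $X_j$ indicate that $j$ is assigned to $i$. For distinct jobs $j,k$, define
$$S_{jk}=(1-x_j)(1-x_k)\big(1-e^{-1/x(G)}\big)^2$$
if they lie in a common group $G$ on machine $i$, and $S_{jk}=0$ otherwise.

Lemma 3.1. *Conditional on $\mathcal D$, the variables $X_j$, $j\in J$, are negatively associated, and $\mathrm E[X_j\mid\mathcal D]=x_j$. For $j\ne k$,*
$$\mathrm E[X_jX_k\mid\mathcal D]\le x_jx_k(1-S_{jk}).$$

Proof. Condition on $\mathcal D$ throughout. For each machine $h$, the variable $A_{hj}$ is uniform on $[0,1]$. The clocks of job $j$ are thus independent exponential variables with rates $x_{hj}$. This gives $\mathrm E[X_j]=x_j$.

Let $I_{hj}$ indicate that $j$ is selected on machine $h$. Using independent uniform variables $R_{hj}$, we may write $A_{hj}=\rho_{hj}(1-R_{hj})$ if $I_{hj}=1$, and $A_{hj}=1-(1-\rho_{hj})R_{hj}$ otherwise. This is nonincreasing in $I_{hj}$ and in $R_{hj}$. The clocks on each machine are therefore negatively associated, and so are their negatives.

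Different machines are independent. Hence the variables $-Y_{ij}$, together with all $Y_{hj}$ for $h\ne i$, are negatively associated. Each $X_j$ is a nondecreasing function of those variables that belong to job $j$. This proves negative association, and with it the last claim when $S_{jk}=0$.

Suppose now that $j$ and $k$ lie in a common group $G$. Negative association of the clocks on the other machines gives
$$\mathrm E[X_jX_k\mid Y_{ij},Y_{ik}]\le g_jg_k,\qquad\text{where } g_j=e^{-(1-x_j)Y_{ij}}=(1-A_j)^{1/x_j-1},$$
and $g_k$ is defined in the same way. Put $q_j=1-(1-\rho_j)^{1/x_j-1}$. Integration shows that $\mathrm E[g_j]=x_j$ and $\mathrm E[g_j\mid I_j=0]=x_j(1-q_j)$. Consequently,
$$\mathrm E[g_j\mid I_j]=x_j\Big(1+q_j\,\frac{I_j-\rho_j}{\rho_j}\Big).$$
Given the selections, $g_j$ and $g_k$ are independent. Since $\operatorname{Cov}(I_j,I_k)=-\rho_j\rho_k$, we obtain $\mathrm E[g_jg_k]=x_jx_k(1-q_jq_k)$. Finally, concavity of $1-e^{-z}$ yields
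$$q_j\ge1-e^{-(1-x_j)/x(G)}\ge(1-x_j)\big(1-e^{-1/x(G)}\big),$$
and likewise for $q_k$. □

Next we average over the cells and the other members of the group. Define
$$K(v)=\Big(1+\frac{\ln v}{L}\Big)^+\quad(0<v\le1),\qquad c_{jk}=\big(0.499-0.81(x_j+x_k)\big)^+ .$$

Lemma 3.2. *Fix outcomes of step 1 for $j$ and $k$ in which both jobs are active and $\tau_k=u<t=\tau_j$. The conditional expectation of $S_{jk}$ is at least $c_{jk}K(u/t)$.*

Proof. The two tags lie in the same cell with probability $K(u/t)$. Fix a value of $U$ for which they do, and let $G$ be their group.

Consider another job $l$. Given $s_l=s$, its tag lies in $[s,s+p_l)$ by Lemma 2.2 a). By the choice of $\pi_l$, the density of being active with tag $z$ is at most $1/z$. By (1), the expected weight of $G\setminus\{j,k\}$ is therefore at most the integral of $1/z$ over the cell, which is $L$.

Let $a=x_j+x_k$. We may assume $a\le1$, since otherwise $c_{jk}=0$. From $e^{-1/z}\le z/e$ we get $(1-e^{-1/z})^2\ge((1-z/e)^+)^2$. The right hand side is convex and nonincreasing in $z$. By Jensen's inequality, the expectation of $S_{jk}$ given $U$ is at least
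$$\psi(a)=(1-a)\Big(1-\frac{L+a}{e}\Big)^2 .$$
The function $\psi$ is nonnegative and convex on $[0,1]$. We have $\psi(0.2)>0.3385$ and $-0.81<\psi'(0.2)<-0.806$. Its tangent at $0.2$ thus gives $\psi(a)\ge0.499-0.81a$. □

## 4. BOUNDING THE COMPLETION TIMES

Fix a job $j$. In Subsections 4.1 and 4.2 we also fix $s_j$ and $\theta_j$, and hence $t=\tau_j$ and $\pi_j$. We do not condition on whether $j$ is active.

Let $V$ be the work remaining at time $t$ among the jobs assigned to $i$ with tags less than $t$. If $X_j=1$, then
$$C_j=t+V+p_j. \tag{3}$$
By Lemma 3.1, conditioning on $X_j=1$ does not change the distribution of $\mathcal D$.

### 4.1 A linear bound on the waiting time

For $k\ne j$ and $s<t$, write $\varphi=(u-s)/p_k$ and define
$$B_{ks}=\int_s^{\min\{t,\,s+p_k\}}\big(f_k(\varphi)-1+e^{-F_k(\varphi)}\big)\,du .$$
If $s+p_k>t$, define
$$\Gamma_{ks}=\pi_jc_{jk}\int_s^t\min\Big\{f_k(\varphi),\frac{p_k}{u}\Big\}\Big(1-\frac{t-u}{p_k}\Big)K(u/t)\,du ,$$
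and otherwise let $\Gamma_{ks}=0$. The term $B_{ks}$ accounts for arriving and completed work. The term $\Gamma_{ks}$ is the saving due to negative correlation.

Lemma 4.1. $\displaystyle \mathrm E[V\mid X_j=1]\le\sum_{k\ne j}\sum_{s<t}x_{ks}\,(B_{ks}-\Gamma_{ks}).$

Proof. All sums and products over $k$ exclude $j$. Put $d_k=s_k+p_k$. For $u<t$, let $N(u)$ be the number of jobs $k$ with $X_k=1$ and $\tau_k\le u<d_k$. Any such job is available and unfinished at time $u$. The machine is therefore busy whenever $N(u)\ge1$, and
$$V\le\sum_{k:\,\tau_k<t}X_kp_k-\int_0^t\min\{1,N(u)\}\,du=\sum_{k:\,\tau_k<t}X_kh_k+\int_0^t(N(u)-1)^+\,du,$$
where $h_k=p_k+\tau_k-\min\{t,d_k\}\ge0$.

Condition on $\mathcal D$. For the sum we use the pairwise bound of Lemma 3.1. The integral is a nondecreasing function of the $X_k$, so by negative association, conditioning on $X_j=1$ cannot increase its expectation. Since $(N-1)^+=N-1+\mathbf 1[N=0]$, we obtain
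$$\mathrm E[V\mid\mathcal D,X_j=1]\le\sum_{k:\,\tau_k<t}x_kp_k-\int_0^t\Pr[N(u)\ge1\mid\mathcal D]\,du-\sum_{k:\,\tau_k<t}x_kh_kS_{jk}. \tag{4}$$
We now take the expectation of each term over $\mathcal D$.

The first sum has expectation
$$\sum_k\sum_{s<t}x_{ks}\int_s^{\min\{t,\,s+p_k\}}f_k(\varphi)\,du .$$

For the second term, negative association gives
$$\Pr[N(u)=0\mid\mathcal D]\le\prod_k\big(1-x_k\mathbf 1[\tau_k\le u<d_k]\big).$$
The factors are independent. The expectation of the product is therefore at most $e^{-\Lambda(u)}$, where
$$\Lambda(u)=\sum_k\ \sum_{s:\ s\le u<s+p_k}x_{ks}F_k(\varphi).$$
By (1), the coefficients $x_{ks}$ in this sum total at most one. Concavity then gives
$$1-e^{-\Lambda(u)}\ge\sum_k\ \sum_{s:\ s\le u<s+p_k}x_{ks}\big(1-e^{-F_k(\varphi)}\big).$$
So the first two terms of (4) contribute at most $\sum x_{ks}B_{ks}$.

In the last sum of (4) we keep only the jobs with $d_k>t$. Given $s_k=s$, the density of $k$ being active with tag $u$ is $\min\{f_k(\varphi),p_k/u\}/p_k$. In this case $h_k=p_k-(t-u)$. Independently, $j$ is active with probability $\pi_j$. By Lemma 3.2, the last sum has expectation at least $\sum x_{ks}\Gamma_{ks}$. □

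### 4.2 The contribution of a configuration

We first estimate the integral that governs the saving.

Lemma 4.2. *Let $b\in[0.69,0.81]$ and $0\le s<t\le s+p$. With $\varphi=(u-s)/p$, put*
$$H(u)=\min\Big\{b(1+\varphi),\ 1,\ \frac pu\Big\}\Big(1-\frac{t-u}{p}\Big).$$
*Then*
$$\int_s^tH(u)K(u/t)\,du\ge0.284\,b\,(t-s)-0.066\,s .$$

Proof. By scaling, assume $t=1$. We use
$$\int_0^1K(u)\,du=1-\frac{1-e^{-L}}{L}\in(0.296,\,0.2965),\qquad \int_0^1uK(u)\,du=\frac12-\frac{1-e^{-2L}}{4L}>0.241 .$$

Suppose first that $p\le1$, and put $w=u-s$. Then $\varphi\ge w$ and $p-1+u\ge w$. Hence
$$H(u)\ge\min\{b(1+w),1\}\,\frac{p-1+u}{\max\{p,u\}}\ge w\min\{b(1+w),1\}\ge w-\frac{(1-b)^2}{4b}\ge w-0.035 .$$
The last expression is negative for $u<s$, so we may integrate it over all of $[0,1]$. This gives
$$\int_s^1HK\,du\ge0.241-0.2965(s+0.035)\ge0.2306(1-s)-0.066\,s .$$
The claim follows because $0.284b<0.2306$.

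Now suppose that $p\ge1$, and put $z=1/p$. Then $p/u\ge1$, and
$$H(u)=\min\{b(1+(u-s)z),1\}\,\big(1-(1-u)z\big).$$
This is the minimum of two concave functions of $z\in[0,1]$. The integral is therefore concave in $z$, and it suffices to check the endpoints. The case $z=1$ was treated above. For $z=0$, the integral is $b\int_s^1K\,du\ge0.296\,b(1-s)$, since $K$ is nondecreasing. □

Put $\eta=(0.1147-0.187x_j)^+$. For a configuration $Q$, let $\ell_Q(t)$ be the time spent on job $j$ in $Q$ before $t$.

Lemma 4.3. *Every configuration $Q$ in the support of the solution on machine $i$ satisfies*
$$\sum_{(k,s)\in Q:\ k\ne j,\ s<t}(B_{ks}-\Gamma_{ks})\le0.81\,t-\pi_j\eta\,t-0.66\,\ell_Q(t).$$

Proof. By Lemma 2.2 b), a job that finishes in $Q$ by time $t$ contributes at most $0.66$ times its length. If all jobs in the sum are of this kind, the sum is at most $0.66(t-\ell_Q(t))$. The claim then follows from $\eta<0.15$.

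Otherwise there is exactly one pair $(k,s)\in Q$ with $k\ne j$ and $s<t<s+p_k$. The finished jobs, and all processing of $j$ before $t$, lie in $[0,s]$. The finished jobs thus contribute at most $0.66(s-\ell_Q(t))$.

Write $b=b_k$, $\sigma=0.81-b$, and $c=c_{jk}<1/2$. With $H$ as in Lemma 4.2 for $p=p_k$, we claim that
$$B_{ks}-\Gamma_{ks}\le\int_s^t\big(b-\pi_jc\,H(u)K(u/t)\big)\,du .$$
To see this, compare the integrands. For $\varphi<T_b$ the inequality follows from (2) and Lemma 2.2 a). For $\varphi\ge T_b$ the integrand on the left is $-(1-1/e)$, while the one on the right is at least $b-1/2>0$.

By Lemma 4.2 and $\pi_j\le1$, the left hand side in the lemma is therefore at most
$$0.81\,t-0.66\,\ell_Q(t)-\pi_j\Big[(0.15-0.066c)\,s+(\sigma+0.284\,bc)(t-s)\Big].$$
It remains to show that both coefficients in the bracket are at least $\eta$. The first is at least $0.117$. The second is nonnegative, and it is at least $0.12$ if $b=0.69$. If $b>0.69$, then $\sigma=0.22x_k$ and
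$$
\begin{aligned}
\sigma+0.284\,bc&\ge\sigma+0.284\big(0.499(0.81-\sigma)-0.81^2(x_j+x_k)\big)\\
&\ge0.1147+0.858\,\sigma-0.187(x_j+x_k)\\
&\ge0.1147-0.187x_j ,
\end{aligned}
$$
because $0.858\cdot0.22>0.187$. □

### 4.3 Proof of Lemma 2.4

Let $\ell(t)=\sum_Qy_{iQ}\ell_Q(t)$. Average Lemma 4.3 with the coefficients $y_{iQ}$, and combine the result with Lemma 4.1 and (3). This yields
$$\mathrm E[C_j\mid X_j=1,\,s_j,\,\theta_j]\le p_j+1.81\,\tau_j-\eta\,\pi_j\tau_j-0.66\,\ell(\tau_j). \tag{5}$$
We now average over $s_j$ and $\theta_j$, treating the last three terms in turn.

First, Lemma 2.2 c) and $0.81-b_j\le0.22x_j$ give
$$\mathrm E[\tau_j]\le\mathrm E[s_j]+(0.4762+0.1166\,x_j)\,p_j .$$

Second,
$$\pi_j\tau_j=\min\{\tau_j,\ p_j/f_j(\theta_j)\}\ge p_j\min\{\theta_j,\ 1/f_j(\theta_j)\}.$$
Thus $\mathrm E[\pi_j\tau_j]\ge0.457\,p_j$ by Lemma 2.2 d).

Third, let $s'$ be an independent copy of $s_j$. By the definition of $\ell$,
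$$\mathrm E[\ell(\tau_j)]=x_jp_j\,\mathrm E\Big[\min\Big\{1,\Big(\theta_j+\frac{s_j-s'}{p_j}\Big)^+\Big\}\Big].$$
The difference $s_j-s'$ is symmetric and independent of $\theta_j$. Lemma 2.2 e), applied with $\delta=|s_j-s'|/p_j$, gives $\mathrm E[\ell(\tau_j)]\ge0.476\,x_jp_j$.

Substituting these bounds into (5), we get
$$\mathrm E[C_j\mid X_j=1]\le1.81\,\mathrm E[s_j]+(1+\gamma)p_j,$$
where
$$
\begin{aligned}
\gamma&=1.81(0.4762+0.1166\,x_j)-0.457(0.1147-0.187x_j)-0.66\cdot0.476\,x_j\\
&\le0.8096-0.017\,x_j\ <\ 0.81 .
\end{aligned}
$$
Job $j$ is assigned to machine $i$ with probability $x_{ij}$, and $x_{ij}\mathrm E[s_{ij}]=\sum_sx_{ijs}\,s$. Summing over the machines proves Lemma 2.4, and with it Theorem 2.3 and Corollary 2.5. □

## 5. CONCLUSION

Negative association controls both the work ahead of a job and the idle time before it. This makes dependent rounding compatible with release dates and gives performance guarantee $1.81+\varepsilon$.

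Our algorithm is randomized. Unlike the convex quadratic approach of Skutella [2001], it needs an approximate solution to a relaxation of exponential size. It would be interesting to derandomize it, and to obtain a comparable guarantee from a relaxation of strongly polynomial size.

In our analysis, jobs that are very short compared with their starting times gain almost nothing from the correlation. These jobs determine how large the offsets must be. A rounding procedure that also lets them avoid long jobs could lead to a further improvement.
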